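\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent\textit{#1:} }{\hfill$\square$\par\medskip}

\begin{document}
\title{A short proof of Chang's rate distortion bound\\ for Bernoulli-Gaussian sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Chang's max-min lower bound on the squared-error rate
distortion function $R(D,p)$ of an i.i.d.\ source $X$ that is $N(0,1)$ with
probability $p$ and zero otherwise. For $0<D<p$ we show that
$R(D,p)\ge\frac p2\log_2\frac pD+\Pr(|X|>u)\log_2\frac1p$, where $u$ is defined by
$E[X^2;|X|\le u]=D$. Chang's bound follows by exhibiting one feasible point of his
inner minimization, and the other values of $D$ are immediate. The proof starts from
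the definition of a code and uses neither mutual information nor channel coding. It
consists of a sum over the codewords, the inequality $\cosh\ge1$ and a Gaussian
integral. It covers the expected and the strong distortion criteria together.
\end{abstract}

\section{The Bernoulli-Gaussian source and known bounds on its rate distortion function}

\textbf{Notations:} $\phi$ is the $N(0,1)$ density, and $E[Z;\mathcal A]$ is the mean
of $Z$ times the indicator of the event $\mathcal A$. Rates, the binary entropy
$H(\cdot)$ and the binary divergence $\mathrm{KL}(\cdot\|\cdot)$ are in bits. The
natural logarithm is $\ln$. All functions are Borel measurable.
\medskip

A lossy code for a sparse signal spends bits on the values of the non-zero entries and
on their positions. Revealing the positions to the decoder gives an easy converse that
counts only the first cost. Chang~\cite{Chang} proved a converse for Bernoulli-Gaussian
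sequences that also counts part of the second. The behavior of such mixed sources as
the distortion tends to zero was determined by Rosenthal and Binia~\cite{RB} and by
Gy\"orgy, Linder and Zeger~\cite{GLZ}. Palzer and Timo~\cite{PT} later gave a lower
bound for spike sources that is tight in this limit. Weidmann and Vetterli~\cite{WV}
obtained upper bounds by coding only the entries above a threshold. In this paper we
prove Chang's theorem through a stronger bound, expressed by such a threshold, that is
easier both to state and to prove.

\subsection{The source and the two distortion criteria}

\begin{definition}
Fix $0<p\le1$. The Bernoulli-Gaussian variable is $X=BS$, where $B$ is Bernoulli $p$
and $S\sim N(0,1)$ is independent of $B$. The source $X_1,X_2,\dots$ consists of
independent copies of $X$. For $t\ge0$ we write
\[
A(t)=\Pr(|X|>t)=p\Pr(|S|>t).
\]
\end{definition}
For $p=0$ the source is constant and there is nothing to prove.
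\medskip

\begin{definition}\label{def:rd}
A code of length $n$ and rate $R\ge0$ maps $X^n$ to a point $\hat X^n$ of a codebook
$\mathcal C_n\subset\mathbb R^n$ with $|\mathcal C_n|\le2^{nR}$. Its distortion is
$d_n=\frac1n\sum_{i=1}^n(X_i-\hat X_i)^2$. For $D\ge0$, a sequence of rate $R$ codes
achieves $(R,D)$
\begin{itemize}
\item in the \emph{expected sense} if $\limsup_n E[d_n]\le D$;
\item in the \emph{strong sense} if $\Pr(d_n\ge D+\delta)\to0$ for every $\delta>0$.
\end{itemize}
In either sense, $R(D,p)$ is the infimum of those $R$ for which $(R,D)$ lies in the
closure of the set of achievable pairs.
\end{definition}
\medskip

Our lower bounds are proved for both senses, so we do not need to know that the two agree.

\subsection{Earlier bounds and how they are proved}

Write $R(D,N(0,p))=\max\{0,\frac12\log_2\frac pD\}$. Revealing the positions for free,
or describing them losslessly, gives the familiar bounds
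\begin{equation}\label{eq:easy}
pR(D,N(0,p))\le R(D,p)\le H(p)+pR(D,N(0,p)),
\end{equation}
see \cite[Propositions 2 and 4]{Chang}. We quote them only for comparison.

To improve the left side, Chang splits the rate into two mutual informations, one for
the values and one for the positions. He bounds the first by a Gaussian converse on
typical supports. For the second he treats the compressor as a channel, sends a random
code through it, decodes by thresholding the reconstruction, and applies Fano's
inequality. The error analysis needs uniform typicality for Gaussian sequences and a
rearrangement argument.

That route can be shortened by working with a single letter. As we recall it, the
argument of~\cite{PT} is of this kind; we did not have its text at hand, and we make
no quantitative comparison with its bound. A single-letter version of Chang's argument
still calls for the general converse theorem, the chain rule, the Gaussian maximum
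entropy inequality and data processing. It also needs the rearrangement, in order to
trade missed entries against false alarms. The proof below uses none of these steps.

\section{Chang's theorem from a closed-form lower bound on $R(D,p)$}

The result to be proved is \cite[Theorem 1]{Chang}. We write its maximum and minimum
as a supremum and an infimum, so that attainment plays no role.
\medskip

\begin{theorem}[Main theorem, Chang]\label{thm:chang}
For $0<p\le1$ and $D\ge0$,
\begin{equation}\label{eq:chang}
R(D,p)\ge pR(D,N(0,p))+\tilde R,\qquad
\tilde R=\sup_{L\ge0}\ \inf_{\substack{U\ge L,\ r\in[0,1-p]\\ T_1(L,U,r)\le D}}h(L,U,r),
\end{equation}
where
\begin{align*}
T_1(L,U,r)&=rL^2+2p\int_L^U(x-L)^2\phi(x)\,dx,\\
h(L,U,r)&=\begin{cases}
(A(U)+r)\,\mathrm{KL}\Big(\frac{A(U)}{A(U)+r}\Big\|\,p\Big)&\text{if }\frac{A(U)}{A(U)+r}\ge p,\\
0&\text{otherwise.}
\end{cases}
\end{align*}
\end{theorem}
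\medskip

We derive it from a bound that contains no optimization.
\medskip

\begin{theorem}[Closed-form bound]\label{thm:closed}
Let $0<D<p\le1$, and let $u\in(0,\infty)$ be the unique solution of
\begin{equation}\label{eq:u}
E[X^2;|X|\le u]=2p\int_0^ux^2\phi(x)\,dx=D.
\end{equation}
Then
\begin{equation}\label{eq:closed}
R(D,p)\ge\frac p2\log_2\frac pD+A(u)\log_2\frac1p .
\end{equation}
\end{theorem}
\medskip

The solution $u$ exists and is unique because the left side of~\eqref{eq:u} increases
continuously and strictly from $0$ to $p$.

\begin{pf}[Proof of Theorem~\ref{thm:chang} from Theorem~\ref{thm:closed}]
We only use $r=0$, for which $h(L,U,0)=A(U)\log_2\frac1p$.

Let $0<D<p$. For every $L\ge0$ the pair $(U,r)=(L+u,0)$ is feasible, because $\phi$
decreases on $[0,\infty)$:
\begin{equation}\label{eq:feasible}
T_1(L,L+u,0)=2p\int_0^ux^2\phi(x+L)\,dx\le D.
\end{equation}
Hence $\tilde R\le\sup_{L\ge0}A(L+u)\log_2\frac1p=A(u)\log_2\frac1p$, and
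\eqref{eq:closed} implies \eqref{eq:chang}.

If $D\ge p$, then $T_1(L,U,0)\le p\le D$ for all $U\ge L$. Letting $U\to\infty$ gives
$\tilde R=0$, so \eqref{eq:chang} says $R(D,p)\ge0$. Finally, $R(D,p)$ is
non-increasing in $D$, so \eqref{eq:closed} gives $R(0,p)=\infty$.
\end{pf}

Theorem~\ref{thm:closed} is proved in three steps. Given a number $\lambda>0$ and a
function $j:\mathbb R\to\mathbb R$, put
\begin{equation}\label{eq:F}
F(y)=E\big[e^{j(X)-\lambda(X-y)^2}\big]
=(1-p)e^{j(0)-\lambda y^2}+\int_{\mathbb R} m(x)e^{-\lambda(x-y)^2}dx,
\qquad m(x)=p\,\phi(x)e^{j(x)}.
\end{equation}
Section~\ref{sec:sum} shows that any pair $(\lambda,j)$ with $F\le1$ yields a lower
bound on the rate. Section~\ref{sec:cosh} gives a condition under which $F\le1$ need
only be checked at $y=0$. Section~\ref{sec:choice} writes down the pair.

\section{First step: lower bounding the rate by a sum over the codewords}\label{sec:sum}

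The following lemma is known. It is the easy half of the parametric representation of
the rate distortion function~\cite{Gallager,Berger,Csiszar}. The direct proof, included
for completeness, is in the manner of \cite[Theorem 7]{KV} and \cite[Theorem 3]{Kostina}.
\medskip

\begin{lemma}\label{lem:sum}
If $E|j(X)|<\infty$ and $F(y)\le1$ for all $y$, then for all $D\ge0$, in both senses of
Definition~\ref{def:rd},
\[
R(D,p)\ln2\ge E[j(X)]-\lambda D .
\]
\end{lemma}

\begin{pf}
Take any sequence of rate $R$ codes, and let $J_n=\frac1n\sum_{i=1}^nj(X_i)$. Since
$\hat X^n\in\mathcal C_n$ and the $X_i$ are independent,
\[
E\big[e^{n(J_n-\lambda d_n)}\big]
\le\sum_{c\in\mathcal C_n}E\Big[\prod_{i=1}^ne^{j(X_i)-\lambda(X_i-c_i)^2}\Big]
=\sum_{c\in\mathcal C_n}\prod_{i=1}^nF(c_i)\le2^{nR}.
\]
By Markov's inequality, $\Pr(J_n-\lambda d_n\ge R\ln2+\epsilon)\le e^{-n\epsilon}$ for
every $\epsilon>0$. By the law of large numbers, $J_n\to E[j(X)]$ in probability.
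Therefore
\begin{equation}\label{eq:strong}
\Pr(d_n>t)\to1\quad\text{for every }t<D^*:=\frac{E[j(X)]-R\ln2}{\lambda}.
\end{equation}
As $d_n\ge0$, this violates both distortion criteria when $D<D^*$. So the achievable
pairs, and their limits, lie in the closed half-plane $R\ln2+\lambda D\ge E[j(X)]$.
\end{pf}

\section{Second step: reducing the condition $F\le1$ to the point $y=0$}\label{sec:cosh}

We borrow the symmetrization that is commonly used to bound the Gaussian measure of a
shifted symmetric set from below; see for instance~\cite{LS}.
\medskip

\begin{lemma}\label{lem:cosh}
Suppose that $j$ is even, that $m(x)\le\sqrt{\lambda/\pi}$ for $x\ne0$, and that
$F(0)\le1$. Then $F(y)\le1$ for all $y$.
\end{lemma}

\begin{pf}
Subtract \eqref{eq:F} from $1=\int\sqrt{\lambda/\pi}\,e^{-\lambda(x-y)^2}dx$ and
multiply by $e^{\lambda y^2}$. Since $m$ is even, the factor $e^{2\lambda xy}$ in the
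integrand can be replaced by its even part, which gives
\[
e^{\lambda y^2}\big(1-F(y)\big)
=\int_{\mathbb R}\Big(\sqrt{\lambda/\pi}-m(x)\Big)e^{-\lambda x^2}\cosh(2\lambda xy)\,dx-(1-p)e^{j(0)}.
\]
Since $\sqrt{\lambda/\pi}-m(x)\ge0$ for $x\neq0$ and $\cosh\ge1$, the right side is
smallest at $y=0$. There it equals $1-F(0)\ge0$.
\end{pf}

\section{Third step: choosing $\lambda$ and $j$}\label{sec:choice}

\begin{pf}[Proof of Theorem~\ref{thm:closed}]
Let $\alpha=\frac p{2D}$, $\beta=\frac1{u^2}\ln\frac1p\ge0$ and $\lambda=\alpha+\beta$.
Define the even function
\begin{equation}\label{eq:j}
j(0)=0,\qquad j(x)=\frac12\ln\frac pD+\frac{x^2}2+\beta\min\{x^2,u^2\}\quad(x\ne0).
\end{equation}
Since $pe^{\beta u^2}=1$, we have for $x\ne0$
\begin{equation}\label{eq:m}
m(x)=\sqrt{\alpha/\pi}\,\min\{pe^{\beta x^2},1\}.
\end{equation}
The second entry of this minimum gives $m(x)\le\sqrt{\lambda/\pi}$. The first gives
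\[
F(0)\le1-p+p\int_{\mathbb R}\sqrt{\alpha/\pi}\,e^{-\alpha x^2}dx=1 .
\]
Thus $F\le1$ by Lemma~\ref{lem:cosh}. We have $E[X^2]=p$, and
$E[\min\{X^2,u^2\}]=D+u^2A(u)$ by~\eqref{eq:u}. Lemma~\ref{lem:sum} now yields
\[
R(D,p)\ln2\ge\frac p2\ln\frac pD+\frac p2+\beta\big(D+u^2A(u)\big)-(\alpha+\beta)D
=\frac p2\ln\frac pD+A(u)\ln\frac1p .
\]
This proves Theorem~\ref{thm:closed}, and with it Theorem~\ref{thm:chang}.
\end{pf}

\section{Discussions}

Nothing in this section is needed for the two theorems.

\subsection{Properties of the closed-form bound}

The choice \eqref{eq:j} has a simple reading. Its first two terms produce the Gaussian
bound on the left of~\eqref{eq:easy}. The last term charges a non-zero entry the
cheaper of two prices: $\beta x^2$ for leaving it out, or $\ln\frac1p$ for naming its
position. The prices are equal at $|x|=u$, and leaving out all the entries below $u$
uses up exactly the distortion $D$.

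The proof also contains a strong converse. If $0<D<p$ and $R$ is below the right side
of~\eqref{eq:closed}, then $D<D^*$ in~\eqref{eq:strong}. Hence $\Pr(d_n\le D)\to0$ for
every sequence of rate $R$ codes.
\medskip

\begin{corollary}
For $0<D<p<1$, the lower bound \eqref{eq:closed} is strictly larger than the lower
bound \eqref{eq:chang}.
\end{corollary}

\begin{pf}
Let $L_0=\sqrt{D/(1-p)}$. For $L\le L_0$ the pair $(U,r)=(L,1-p)$ is feasible, and it
has $h=0$ because $A(L)/(A(L)+1-p)\le p$. For $L>L_0$ use~\eqref{eq:feasible}. It
follows that $\tilde R\le A(L_0+u)\log_2\frac1p<A(u)\log_2\frac1p$.
\end{pf}

\subsection{Recovering all of $H(p)$ at low distortion}

As $D\to0$, the last term of \eqref{eq:closed} tends to $p\log_2\frac1p$, which is
less than $H(p)$ when $p<1$. Changing the constants in \eqref{eq:j} closes this gap.
\medskip

\begin{corollary}\label{cor:Hp}
Let $0<D<p<1$, $a=A(u)$ and $q=\frac{p-a}{1-a}$. Then
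\[
R(D,p)\ge\frac p2\log_2\frac pD+H(p)-(1-a)H(q).
\]
\end{corollary}

\begin{pf}
We have $0<q<1$. Repeat Section~\ref{sec:choice} with $\beta=\frac1{u^2}\ln\frac1q$,
with $j(0)=\ln\frac{1-q}{1-p}$, and with $\ln\frac qp$ added to $j(x)$ for $x\ne0$.
Then \eqref{eq:m} becomes $m(x)=\sqrt{\alpha/\pi}\min\{qe^{\beta x^2},1\}$, and
$F(0)\le(1-q)+q=1$. The two lemmas give
\[
R(D,p)\ge\frac p2\log_2\frac pD+a\log_2\frac1q+p\log_2\frac qp+(1-p)\log_2\frac{1-q}{1-p}.
\]
The last three terms add up to $H(p)-(1-a)H(q)$, because $p-a=(1-a)q$ and
$1-p=(1-a)(1-q)$.
\end{pf}

For fixed $p<1$ and $D\to0$ we have $u\to0$, $a\to p$ and $q\to0$. The gap between
Corollary~\ref{cor:Hp} and the upper bound in~\eqref{eq:easy} therefore vanishes. This
recovers, for the Bernoulli-Gaussian source, the low distortion limit known
from~\cite{RB,GLZ,PT}.

\section{Conclusions and Future Work}

Chang's theorem follows from one explicit function in the classical parametric lower
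bound. The parametric bound and the symmetrization are standard. What this paper adds
is the function~\eqref{eq:j}, the observation that it need only be tested at $y=0$,
and the resulting closed-form bounds, which we have not seen elsewhere. The bounds do
not determine $R(D,p)$ for $0<D<p<1$. A natural next question is how close to $R(D,p)$
one can get by optimizing over all pairs $(\lambda,j)$ allowed by Lemma~\ref{lem:cosh}.

\end{document}
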